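# Two-Sample Tests for Block Models and Low-Rank Random Graphs in $L_r$ Norm: Optimality and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two inhomogeneous Erdős–Rényi models on $n$ vertices, at entrywise $L_r$ distance $\varepsilon$, can be distinguished from order $n^{\max\{4/r-1,\,2/r\}}/\varepsilon^2$ graphs, and no fewer. We ask how much is saved when the difference of the models has low rank or few blocks. For bounded rank and every real $r\ge1$, we prove that the optimal sample complexity is $\max\{n^{4/r-1},(n\log n)^{1/r}\}/\varepsilon^2$. Thus structure helps exactly when $r>2$, and the phase transition moves from $r=2$ to $r=3$. For $k$ blocks we find the sample complexity up to constants whenever $5\le k\le n^{\gamma}$ with $\gamma<1/2$, and show that the saving disappears at $k=\sqrt n$. A single test, which does not know $r$, $\varepsilon$ or the structure, attains the optimal rates. Under the planted clique conjecture, however, polynomial-time tests cannot improve the unstructured exponent, even for two blocks. We also give a trade-off between running time and sample size, and a low-degree lower bound that matches it up to a logarithm.

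## 1 INTRODUCTION

When two populations of networks share a vertex set, a first question is whether their edges occur with the same probabilities. Let $P=((p_{ij}))$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. The inhomogeneous Erdős–Rényi model $\mathrm{IER}(P)$ contains each edge $\{i,j\}$ independently with probability $p_{ij}$. We observe independent graphs $G_1,\dots,G_m\sim\mathrm{IER}(P)$ and $H_1,\dots,H_m\sim\mathrm{IER}(Q)$, and measure separation by $\|P-Q\|_r=(\sum_{i,j}|p_{ij}-q_{ij}|^r)^{1/r}$.

Chatterjee, Saha, Dan and Bhattacharya [5] showed that detecting a separation $\varepsilon$ takes order $n^{4/r-1}/\varepsilon^2$ graphs for $1\le r\le2$, and order $n^{2/r}/\varepsilon^2$ graphs for integers $r\ge2$. Dan [7] extended the second rate to real $r>2$.

The examples that motivate [5] include stochastic block models and random dot product graphs, which have low rank. Yet the hard instance for $r>2$ perturbs about $n$ scattered edges and has rank of order $n$. It is therefore unclear whether the rate $n^{2/r}$ describes the motivating examples. To settle this, we use the following classes.

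**Definition 1.1.** Let $\Delta$ be a symmetric $n\times n$ matrix with zero diagonal. We write $\Delta\in\mathcal M_d$ if $\Delta$ agrees off the diagonal with a matrix of rank at most $d$. We write $\Delta\in\mathcal B_k$ if $[n]$ can be partitioned into at most $k$ blocks so that $\Delta_{ij}$, for $i\ne j$, depends only on the blocks of $i$ and $j$.

For $\mathcal C=\mathcal M_d$ or $\mathcal C=\mathcal B_k$, we test
$$H_0:P=Q\quad\text{versus}\quad H_1:P-Q\in\mathcal C,\ \ \|P-Q\|_r\ge\varepsilon.\tag{1}$$
The blocks are unknown and may have any sizes. Only the difference is assumed to be structured. Two $k$-community block models have $P-Q\in\mathcal M_{2k}$, and $P-Q\in\mathcal B_k$ if their communities agree. Two $d$-dimensional dot product models have $P-Q\in\mathcal M_{2d}$.

### 1.1 Summary of Results

#### 1.1.1 Optimal Sample Complexities

The *risk* of a test for (1) is its largest Type I error over $H_0$ plus its largest Type II error over $H_1$. The table shows the order of $m\varepsilon^2$ at which the smallest possible risk falls from near 1 to near 0. The first row is from [5, 7], and the other two are Theorems 2.1 and 2.2.

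| Difference $P-Q$ | $1\le r\le2$ | $2<r<3$ | $3\le r<\infty$ |
|---|---|---|---|
| arbitrary | $n^{4/r-1}$ | $n^{2/r}$ | $n^{2/r}$ |
| fixed rank $d\ge2$ | $n^{4/r-1}$ | $n^{4/r-1}$ | $(n\log n)^{1/r}$ |
| $k$ blocks, $5\le k\le n^\gamma$, $\gamma<\frac12$ | $n^{4/r-1}$ | $n^{4/r-1}(k^2\log k)^{1-2/r}$ | $(k^2n\log n)^{1/r}$ |

#### 1.1.2 Computational Limits

For $r>2$, the planted clique conjecture implies that $2/r$ is the best exponent available in polynomial time, already for two blocks (Theorem 3.1). In time $n^{O(D)}$ one can save a factor $D^{1-2/r}$, up to a logarithm, until the optimal rate is reached. Polynomials of degree $D$ cannot save more (Theorem 3.2).

### 1.2 Related Work on Structured Alternatives

Ghoshdastidar et al. [9] obtained two-sample rates in the Frobenius and operator norms. Our test uses products of independent subsamples, as in [5, 9]. Two-sample tests designed for block models appear in [12, 15], and low-rank signal detection in the Frobenius and nuclear norms in [4]. These works do not give rates for entrywise $L_r$ separation with $r>2$.

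The closest methods come from the detection of one planted rectangle [3, 16]. Chhor and Knight [6, 13] found sharp rates for rectangles of every shape. We borrow their idea of pooling a set of rows, applying a nonlinear function to the column sums, and maximizing over the set. The threshold $r=3$ can be guessed by optimizing their rates over shapes. However, a matrix in (1) can combine many rectangles of different shapes, signs and heights, and reducing it to one of them loses logarithms and powers of $k$. Our upper bounds avoid these losses. Our lower bounds hide order $k$ rectangles simultaneously.

The lower bounds use the second moment method [11]. The planted clique reduction adapts the devices of [2, 10, 14], and Ma and Wu [14] had already found norm-dependent computational gaps in submatrix estimation. The low-degree calculation follows the one for sparse PCA in [8]. Lemma B.1 is a weighted analogue of the fact that a matrix of bounded rank has a large rectangle of constant sign [1].

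### 1.3 Asymptotic Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the fixed parameters $r,q,d,\alpha,\gamma$, but never on $n,m,k,D,\varepsilon$. Also, $a\ll b$ means $a/b\to0$ as $n\to\infty$, and $a\wedge b=\min\{a,b\}$.

### 1.4 Organization

Section 2 defines the test and states the optimal rates. Section 3 treats computation. Complete proofs are in the supplementary materials after the references.

## 2 OPTIMAL SAMPLE COMPLEXITIES

Let $m\ge2$ and $K=\lfloor m/2\rfloor$. With $A(\cdot)$ denoting the adjacency matrix, put
$$Y^{(\ell)}=\frac1{\sqrt K}\sum_{s=K(\ell-1)+1}^{K\ell}\big(A(G_s)-A(H_s)\big),\qquad \ell=1,2.$$
For $1\le a\le n$ define
$$\tau_a=\sqrt{\log(en/a)},\qquad h_a=\tau_a\sqrt{na},\qquad f_a(y)=\operatorname{sgn}(y)\,e^{|y|\wedge\tau_a},$$
where $\operatorname{sgn}(0)=0$. For a set $S$ of $a\le n/2$ vertices and $j\notin S$, let $Y^{(\ell)}_{S,j}=a^{-1/2}\sum_{i\in S}Y^{(\ell)}_{ij}$. We use the statistics
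$$T=\sum_{i<j}Y^{(1)}_{ij}Y^{(2)}_{ij},\qquad U_S=\sum_{j\notin S}Y^{(1)}_{S,j}Y^{(2)}_{S,j},$$
$$V_S=\sum_{j\notin S}f_a(Y^{(1)}_{S,j})f_a(Y^{(2)}_{S,j}),\qquad W_S=\max_{S'\subseteq S^c,\ |S'|=a}\Big|\frac1a\sum_{j\in S'}Y^{(1)}_{S,j}\Big|.$$
Here $T$ is the $L_2$ statistic of [5, 9], rescaled.

For an integer $1\le D\le n$, the test $\phi_D$ rejects if $T>t_\alpha n$, or if some set $S$ of size $1\le a\le D\wedge(n/2)$ satisfies
$$\max\{U_S,V_S\}>t_\alpha h_a\quad\text{or}\quad W_S>t_\alpha\tau_a.$$
The constant $t_\alpha$, chosen in Lemma A.1, depends only on the target risk $\alpha$. In particular, $\phi_n$ does not depend on $r,\varepsilon,d$ or $k$.

We begin with bounded rank. Let
$$\psi_r(n)=\max\{n^{4/r-1},\ (n\log n)^{1/r}\}.$$

**Theorem 2.1.** *Fix a real $r\ge1$, an integer $d\ge2$ and $\alpha\in(0,1)$, and consider (1) with $\mathcal C=\mathcal M_d$. There are constants $c,C>0$ such that, for all large $n$, all $m\ge2$ and all $\varepsilon>0$:*

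*(a) If $m\ge C\psi_r(n)/\varepsilon^2$, then $\phi_n$ has risk at most $\alpha$.*

*(b) If $m\le c\psi_r(n)/\varepsilon^2$, then every test has risk at least $1-\alpha$.*

The proof is in Sections B and C. To see informally why $r=3$ appears, ignore logarithms and suppose that $\sqrt m(P-Q)$ consists of a rank-one $a\times b$ rectangle and its transpose, with $a\le b$. If the entries have size $a^{-1/2}$, pooling the correct rows produces $b$ column signals of constant size. Searching for these rows produces noise of order $\sqrt{na}$, so about $b=\sqrt{na}$ columns can be hidden. The $r$-th power of the $L_r$ norm is then of order
$$ab\cdot a^{-r/2}=\sqrt n\,a^{(3-r)/2}.$$
For $r<3$ this is largest when the rectangle is macroscopic. For $r>3$ it is largest for a star.

Next we let the number of blocks grow. Define
$$\psi_r(n,k)=\begin{cases}n^{4/r-1},&1\le r\le2,\\ n^{4/r-1}(k^2\log k)^{1-2/r},&2<r<3,\\ (k^2n\log n)^{1/r},&r\ge3.\end{cases}$$

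**Theorem 2.2.** *Fix a real $r\ge1$, $\alpha\in(0,1)$ and $\gamma\in(0,\frac12)$, and consider (1) with $\mathcal C=\mathcal B_k$. There are constants $c,C>0$ such that, for all large $n$, all $5\le k\le\sqrt n$, all $m\ge2$ and all $\varepsilon>0$:*

*(a) If $m\ge C\psi_r(n,k)/\varepsilon^2$, then $\phi_n$ has risk at most $\alpha$.*

*(b) If $k\le n^\gamma$ and $m\le c\psi_r(n,k)/\varepsilon^2$, then every test has risk at least $1-\alpha$.*

*(c) Without the restriction $k\le n^\gamma$, part (b) holds with the logarithms in $\psi_r(n,k)$ replaced by $1$.*

The proof is also in Sections B and C. For $r\ge3$ the hard instance consists of order $k$ stars. For $2<r<3$ it consists of order $k$ rectangles, each with about $n/(k^2\log k)$ rows and $n/k$ columns.

**Remark 2.1.** For $r\ge2$ and $k=\lfloor\sqrt n\rfloor$, part (c) gives the lower bound $n^{2/r}/\varepsilon^2$. Hence $\sqrt n$ blocks are already as hard as an arbitrary difference.

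**Remark 2.2.** The condition $m\ge2$ is necessary. Let $Q$ equal $\frac12$ off the diagonal, and obtain $P$ by giving the edges at one vertex independent uniform probabilities in $\{0,1\}$. When $m=1$, the data have exactly the null distribution. Yet $P-Q\in\mathcal B_3\cap\mathcal M_2$ and $\|P-Q\|_r^2\asymp n^{2/r}$.

**Remark 2.3.** We do not determine the sharp dependence on a growing rank $d$, or the exact logarithmic factor when $k=n^{1/2-o(1)}$.

## 3 COMPUTATIONAL LIMITS

The test $\phi_n$ examines exponentially many sets. The next result shows that, conditionally, no efficient test achieves a comparable saving.

We use the *planted clique conjecture* in the following form (see [2]). Fix $\gamma\in(0,\frac12)$, and test $\mathrm{ER}(n,\frac12)$ against the same graph with a clique added on $\lceil n^\gamma\rceil$ uniformly chosen vertices. The conjecture states that every randomized polynomial-time algorithm has error probabilities summing to at least $1-o(1)$.

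**Theorem 3.1.** *Assume the planted clique conjecture, and fix $r>2$ and $\eta>0$. Let $m=m_n\le n^{O(1)}$ be computable in time polynomial in $n$, and suppose that $m\le n^{2/r-\eta}/\varepsilon^2$. Then every randomized polynomial-time test for (1) has risk at least $1-o(1)$, even for $\mathcal C=\mathcal B_2\cap\mathcal M_1$.*

The tests of [5, 7] run in polynomial time. For two-block differences and $r>2$, their exponent is therefore statistically suboptimal but, under the conjecture, computationally optimal. For example, at $r=4$ and bounded rank, the optimal value of $m\varepsilon^2$ is $(n\log n)^{1/4}$, whereas efficient tests need $n^{1/2-o(1)}$.

The tests $\phi_D$ interpolate between these rates. Since $W_S$ is found by sorting, $\phi_D$ takes $O(mn^2)+n^{D+O(1)}$ operations.

**Theorem 3.2.** *Fix $r>2$ and $\alpha\in(0,1)$, and let $m\ge2$ and $1\le D\le n$.*

*(a) Let $(\mathcal C,\psi)$ be $(\mathcal M_d,\psi_r(n))$ with $d$ fixed, or $(\mathcal B_k,\psi_r(n,k))$ with $k\ge2$. There is a constant $C$ such that $\phi_D$ has risk at most $\alpha$ whenever*
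$$m\varepsilon^2\ge C\Big(\psi+\frac{n^{2/r}}{D^{1-2/r}}\Big)\log n.$$

*(b) Suppose that $m\varepsilon^2\ll n^{2/r}/D^{1-2/r}$, and let $Q$ equal $\frac12$ off the diagonal. There is a random $P$, with $P-Q\in\mathcal B_3\cap\mathcal M_1$ and $\mathbb P(\|P-Q\|_r\ge\varepsilon)\to1$, such that*
$$|\mathbb E_1F-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$$
*uniformly over polynomials $F$ of degree at most $D$ in the edge indicators. Here $\mathbb E_0$ refers to $P=Q$, and $\mathbb E_1$ also averages over $P$.*

Part (b) is unconditional, but concerns only polynomial statistics. For $r>3$, part (a) with $D=\lceil n^{1/(r-2)}\rceil$ attains the optimal rate, up to a logarithm, in subexponential time. Theorem 3.2 is proved in Sections B and C.1, and Theorem 3.1 in Section D.

# Supplementary Materials

## A PROPERTIES OF THE TEST

Let $\Theta=\sqrt K(P-Q)=\mathbb EY^{(\ell)}$ and $\theta_{S,j}=\mathbb EY^{(\ell)}_{S,j}$. For fixed $S$, the variables $Y^{(\ell)}_{S,j}$ are independent over $j\notin S$ and $\ell\in\{1,2\}$. By Hoeffding's lemma, each centered variable $Z=Y^{(\ell)}_{S,j}-\theta_{S,j}$ satisfies
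$$\mathbb Ee^{uZ}\le e^{u^2/4}\ \ (u\in\mathbb R),\qquad \mathbb P(\pm Z\ge t)\le e^{-t^2}\ \ (t\ge0),\qquad \operatorname{Var}Z\le\tfrac12.\tag{2}$$

**Lemma A.1.** *There is a constant $t_\alpha$ such that $\phi_D$ has Type I error at most $\alpha/2$, for all $n,m,D$ and all $P=Q$.*

*Proof.* Under $H_0$, $T$ has mean zero and variance at most $n^2$, so $\mathbb P(T>tn)\le t^{-2}$.

Each $Y^{(\ell)}_{S,j}$ is symmetric, so the summands of $U_S$ and $V_S$ are centered. By (2), those of $U_S$ have bounded subexponential norm. Those of $V_S$ have bounded variance and absolute value at most $e^{2\tau_a}$. Bernstein's inequality gives an absolute constant $C_0$ with
$$\mathbb P\big(\max\{U_S,V_S\}>C_0(\sqrt{nx}+e^{2\tau_a}x)\big)\le2e^{-x}.$$
Take $x=ua\tau_a^2$ with $u\ge2$. The ratio
$$e^{2\tau_a}a\tau_a^2/h_a=\tau_a e^{2\tau_a+(1-\tau_a^2)/2}$$
is bounded, so the threshold above is at most $C_1uh_a$ with $C_1$ absolute. Since $\binom na\le e^{a\tau_a^2}$ and $\tau_a\ge1$, some set $S$ exceeds $C_1uh_{|S|}$ with probability at most $2\sum_{a\ge1}e^{-(u-1)a}$.

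Finally, by (2), each average in $W_S$ exceeds $t\tau_a$ in absolute value with probability at most $2e^{-t^2a\tau_a^2}$. For $t\ge2$, a union bound over all pairs $(S,S')$ gives $2\sum_{a\ge1}e^{-(t^2-2)a}$. Choose $u$ large, and then $t_\alpha\ge C_1u$ large. ∎

For a set $S$ of size $a$, let $J(S)$ consist of those $j\notin S$ such that $\theta_{S,j}\ne0$ and
$$\#\{j'\notin S:\ \theta_{S,j'}/\theta_{S,j}\ge1\}\ge a.$$
In words, at least $a$ columns, counting $j$, have a mean of the same sign and at least the same size.

**Lemma A.2.** *Suppose that $\mathbb P_{P,Q}(\phi_D=0)>\alpha/2$. Then $\|\Theta\|_2^2\lesssim n$. Moreover, for each fixed $q\ge2$ and every $S$ of size $1\le a\le D\wedge(n/2)$,*
$$\max_{j\in J(S)}|\theta_{S,j}|\lesssim\tau_a,\qquad \sum_{j\in J(S)}|\theta_{S,j}|^q\lesssim h_a.\tag{3}$$

*Proof.* We use the following consequence of Chebyshev's inequality. If $X$ has mean $\mu\ge0$, $\operatorname{Var}X\lesssim h^2+h\mu$, and $\mathbb P(X\le t_\alpha h)>\alpha/2$, then $\mu\lesssim h$.

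A product of two independent variables, each with mean $\theta$ and variance at most $\frac12$, has mean $\theta^2$ and variance at most $\theta^2+\frac14$. Apply the preceding fact to $T$ with $h=n$, and to $U_S$ with $h=h_a\ge\sqrt n$. Writing $\theta_j=\theta_{S,j}$, we obtain
$$\|\Theta\|_2^2\lesssim n,\qquad\sum_{j\notin S}\theta_j^2\lesssim h_a.\tag{4}$$

Put $s_j=|\theta_j|\wedge\tau_a$, and suppose that $\theta_j\ge3$. On the event $Z\ge-1$ we have $f_a(\theta_j+Z)\ge e^{s_j-1}$. The negative part of $f_a(y)$ is at most $e^{-y}$. Hence, by (2),
$$\mathbb Ef_a(\theta_j+Z)\ge(1-e^{-1})e^{s_j-1}-e^{-11/4}\ge e^{s_j}/10.$$
The case $\theta_j\le-3$ is symmetric. The mean of each summand of $V_S$ is a square, so
$$\mathbb EV_S\ge\frac1{100}\sum_{j:|\theta_j|\ge3}e^{2s_j}.$$
Since $|f_a(\theta_j+Z)|\le e^{s_j+|Z|}$ and $e^{2\tau_a}\lesssim\sqrt n\le h_a$, we also have
$$\operatorname{Var}V_S\lesssim\sum_je^{4s_j}\lesssim n+e^{2\tau_a}\mathbb EV_S\lesssim h_a^2+h_a\mathbb EV_S.$$
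It follows that
$$\sum_{j:|\theta_j|\ge3}e^{2s_j}\lesssim h_a.\tag{5}$$

Now let $j\in J(S)$. One of the averages defining $W_S$ has a mean of absolute value at least $|\theta_j|$, and variance at most $\frac12$. Since $W_S\le t_\alpha\tau_a$ with probability greater than $\alpha/2$, we get $|\theta_j|\lesssim\tau_a$. Thus $|\theta_j|\lesssim s_j$, and
$$|\theta_j|^q\lesssim\theta_j^2+e^{2s_j}\mathbf 1\{|\theta_j|\ge3\}.$$
Sum over $j\in J(S)$ and use (4) and (5). ∎

## B PROOFS OF THE UPPER BOUNDS

Throughout this section, assume that $\mathbb P_{P,Q}(\phi_D=0)>\alpha/2$. Under $H_1$ we have $\|\Theta\|_r^2\ge m\varepsilon^2/3$. By Lemma A.1, it therefore suffices to bound $\|\Theta\|_r^2$ by a constant times the claimed threshold for $m\varepsilon^2$.

For $r\le2$, Hölder's inequality and Lemma A.2 give $\|\Theta\|_r^2\le n^{4/r-2}\|\Theta\|_2^2\lesssim n^{4/r-1}$, as required.

Assume from now on that $r>2$. Averaging over random bipartitions gives a partition $[n]=I_1\cup I_2$ with
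$$\sum_{i\in I_1,\,j\in I_2}|\Theta_{ij}|^r\ge\tfrac14\|\Theta\|_r^r.\tag{6}$$

### B.1 Block Differences

Let $\Theta\in\mathcal B_k$. Intersecting its blocks with $I_1$ and $I_2$ gives at most $2k$ nonempty *cells*. For a cell $S$, let $N(S)$ be the union of the cells on the other side that have at least $|S|$ vertices. Discard cells with $N(S)=\emptyset$, so that the remaining cells have size at most $n/2$. Put
$$F_q(S)=\sum_{i\in S,\,j\in N(S)}|\Theta_{ij}|^q.$$
By (6), symmetry and Lemma A.2,
$$\|\Theta\|_r^r\le4\sum_SF_r(S),\qquad\sum_SF_2(S)\le\|\Theta\|_2^2\lesssim n.$$

Let $|S|=a\le D$. For $i\in S$ and $j\in N(S)$ we have $\theta_{S,j}=\sqrt a\,\Theta_{ij}$, and this value is constant on the cell of $j$. So either it vanishes or $j\in J(S)$. By (3),
$$F_q(S)\lesssim a^{1-q/2}h_a=a^{(3-q)/2}\sqrt{n\log(en/a)}.\tag{7}$$

If $r\ge3$, the cells of size at most $D$ therefore contribute $O(k\sqrt{n\log n})=O(\psi_r(n,k)^{r/2})$.

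If $2<r<3$, divide these cells into two groups. Those with $a\ge n/k^3$ satisfy $F_3(S)\lesssim\sqrt{n\log k}$. Hölder's inequality, with all sums restricted to this group, gives
$$\sum F_r\le\Big(\sum F_2\Big)^{3-r}\Big(\sum F_3\Big)^{r-2}\lesssim n^{3-r}\big(k\sqrt{n\log k}\big)^{r-2}=\psi_r(n,k)^{r/2}.$$
For $a<n/k^3$, use (7) and $\tau_a\lesssim(n/a)^{(3-r)/6}$ to obtain
$$F_r(S)\lesssim n^{2-r/2}(a/n)^{(3-r)/3}\le n^{2-r/2}k^{r-3}.$$
This group contributes $O(n^{2-r/2}k^{r-2})$, which is again $O(\psi_r(n,k)^{r/2})$. Taking $D=n$ proves Theorem 2.2(a).

For a cell with $|S|>D$, apply the first bound of (3) to a $D$-element subset of $S$. It gives $|\Theta_{ij}|\lesssim\tau_D/\sqrt D$ on $S\times N(S)$. The total contribution of such cells is at most a constant times
$$(\tau_D/\sqrt D)^{r-2}\|\Theta\|_2^2\lesssim n\Big(\frac{\log n}{D}\Big)^{r/2-1}.\tag{8}$$
This proves Theorem 3.2(a) for $\mathcal B_k$.

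### B.2 Low-Rank Differences

The rank-one terms in a decomposition of $\Theta$ may cancel one another. The following lemma avoids this difficulty.

**Lemma B.1.** *Let $\Gamma$ be a nonzero real matrix of rank at most $d$. There are a row set $A$, a column set $B$, a sign $\sigma$, and nonnegative vectors $x\in\mathbb R^A$, $y\in\mathbb R^B$ such that*
$$\sigma\Gamma_{ij}\ge x_iy_j\ \text{ on }A\times B,\qquad\|x\|_r\|y\|_r\gtrsim\|\Gamma\|_r.$$

*Proof.* We may assume that the rank is $d$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $e_1,\dots,e_d$ for the column space of $\Gamma$, with the $\ell_r$ norm.

Write $\Gamma_{ij}=\langle u_i,v_j\rangle$, where $u_i=(e_1(i),\dots,e_d(i))$ and $v_j$ is the coordinate vector of column $j$. With $|\cdot|$ the Euclidean norm,
$$\Big(\sum_i|u_i|^r\Big)^{1/r}\le d,\qquad|v_j|\le\sqrt d\,\|\Gamma_{\cdot j}\|_r.$$
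Let $\rho=d^{-3/2}/2$. Call $(i,j)$ *good* if $|\Gamma_{ij}|\ge\rho|u_i||v_j|>0$. The other entries contribute at most $2^{-r}\|\Gamma\|_r^r$ to $\|\Gamma\|_r^r$.

Partition the unit sphere of $\mathbb R^d$ into $N_d$ sets of diameter at most $\rho/4$, where $N_d$ depends only on $d$. Classify the rows and columns with nonzero vectors by the sets containing $u_i/|u_i|$ and $v_j/|v_j|$. For some row class $A$ and column class $B$, the good entries of $A\times B$ contribute at least $\|\Gamma\|_r^r/(2N_d^2)$.

On $A\times B$, the numbers $\Gamma_{ij}/(|u_i||v_j|)$ differ from one another by at most $\rho/2$, and one of them has absolute value at least $\rho$. So they have a common sign and absolute value at least $\rho/2$. Take $x_i=\rho|u_i|/2$ and $y_j=|v_j|$. The norm bound follows from $|u_i||v_j|\ge|\Gamma_{ij}|$. ∎

Let $0\ne\Theta\in\mathcal M_d$. Its $I_1\times I_2$ submatrix avoids the diagonal, so it has rank at most $d$. Lemma B.1 and (6) give disjoint sets $A,B$ and vectors $x,y$ with $\|\Theta\|_r\lesssim\|x\|_r\|y\|_r$. List the entries of $x$ and $y$ in decreasing order, and pad both lists with zeros.

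We claim that, for $1\le a\le D$ and fixed $q\ge2$,
$$\sqrt a\,x_ay_a\lesssim\tau_a,\qquad\sum_{b\ge a}(\sqrt a\,x_ay_b)^q\lesssim h_a.\tag{9}$$
This is trivial if $x_ay_a=0$. Otherwise $a\le n/2$, and we let $S$ consist of the first $a$ vertices of $A$. The $b$-th largest of the nonnegative numbers $\sigma\theta_{S,j}$, $j\in B$, is at least $\sqrt a\,x_ay_b$. If $b\ge a$ and this number is nonzero, its index lies in $J(S)$. So (9) follows from (3). By symmetry, it also holds with $x$ and $y$ exchanged.

In the sum $\sum_{a,b}(x_ay_b)^r$, the pairs with $a\wedge b\le D$ therefore contribute at most a constant times
$$\sum_{a=1}^na^{-r/2}h_a=\sqrt n\sum_{a=1}^na^{(1-r)/2}\tau_a\lesssim\begin{cases}n^{2-r/2},&2<r<3,\\ \sqrt n\,(\log n)^{3/2},&r=3,\\ \sqrt{n\log n},&r>3.\end{cases}$$
The other pairs contribute at most $(x_Dy_D)^{r-2}\|\Theta\|_2^2$, which is bounded as in (8). They contribute nothing if $D=n$. This proves Theorem 3.2(a) for $\mathcal M_d$, and Theorem 2.1(a) for $r\ne3$.

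**The critical case $r=3$.** Let $D=n$. We must remove a factor $\log n$ from the last bound. For $i,j\ge0$, put
$$\xi_i=\sum_{2^i\le l<2^{i+1}}x_l^3,\qquad\eta_j=\sum_{2^j\le l<2^{j+1}}y_l^3.$$
Let $a=2^i\le b=2^j\le n$ and $z_l=\sqrt a\,x_ay_l$. Then $\xi_i\eta_j\le a^{-1/2}\sum_{b\le l<2b}z_l^3$.

We first note that $z_b^2\lesssim h_a/b$. For $b\ge2a$, this follows from monotonicity and (9) with $q=2$. For $b=a$, it follows from $z_a\lesssim\tau_a$ and $a\tau_a^2\le n$.

Combine this bound with (9) for $q=2$. Separately, combine Hölder's inequality with (9) for $q=4$. The two estimates give
$$\sum_{b\le l<2b}z_l^3\lesssim\min\{h_a^{3/2}b^{-1/2},\ h_a^{3/4}b^{1/4}\}.$$
Let $N=n\log(en)$ and $\nu=\log_2N$. Since $h_a\le\sqrt{aN}$,
$$\xi_i\eta_j\lesssim\sqrt N\min\Big\{\Big(\frac{\sqrt{aN}}b\Big)^{1/2},\Big(\frac b{\sqrt{aN}}\Big)^{1/4}\Big\}\le\sqrt N\,2^{-|2j-i-\nu|/8}.$$
Exchanging $x$ and $y$ covers $i\ge j$. Thus, for all $i,j$,
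$$\sqrt{\xi_i\eta_j}\lesssim N^{1/4}\big(2^{-|2j-i-\nu|/16}+2^{-|2i-j-\nu|/16}\big).$$
Every row sum and column sum of the array $(\sqrt{\xi_i\eta_j})$ is therefore $O(N^{1/4})$. Let $\xi_*$ and $\eta_*$ be the largest terms of the two sequences. Then
$$\|x\|_3^3\|y\|_3^3=\sum_i\xi_i\sum_j\eta_j\le\Big(\sum_i\sqrt{\xi_i\eta_*}\Big)\Big(\sum_j\sqrt{\xi_*\eta_j}\Big)\lesssim\sqrt N.$$
This completes the proof of Theorem 2.1(a). ∎

## C PROOFS OF THE LOWER BOUNDS

Let $Q$ equal $\frac12$ off the diagonal. Let $P=Q+\Delta$, where $\Delta$ is random with entries in $\{0,\pm\delta\}$ and $\delta\le\frac12$. Under $P=Q$, the variables $\chi_{s,ij}=2A(G_s)_{ij}-1$, $i<j$, are independent uniform signs. The likelihood ratio of the mixture is
$$\mathsf L=\mathbb E_\Delta\prod_{s=1}^m\prod_{i<j}(1+2\Delta_{ij}\chi_{s,ij}).$$
If $\Delta\in\mathcal C$ always, bounding total variation by the $\chi^2$ divergence shows that every test has risk at least
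$$1-\tfrac12\sqrt{\mathbb E_0\mathsf L^2-1}-\mathbb P(\|\Delta\|_r<\varepsilon).\tag{10}$$

Let $\Delta'$ be an independent copy of $\Delta$, and put $\Omega=4m\sum_{i<j}\Delta_{ij}\Delta'_{ij}$. Let $\mathsf L^{\le D}$ be the orthogonal projection of $\mathsf L$, under the null, onto polynomials of degree at most $D$. By Parseval's identity,
$$\mathbb E_0(\mathsf L^{\le D})^2=\sum_{|E|\le D}\mathbb E\prod_{(s,ij)\in E}4\Delta_{ij}\Delta'_{ij},$$
where $E$ ranges over sets of indices $(s,ij)$. The expectation of any monomial in the variables $\Delta_{ij}\Delta'_{ij}$ is a square. Allowing repeated indices can therefore only increase the sum, and
$$\mathbb E_0(\mathsf L^{\le D})^2\le\sum_{l=0}^D\frac{\mathbb E\Omega^l}{l!},\qquad\mathbb E_0\mathsf L^2\le\mathbb Ee^\Omega.\tag{11}$$
Below, $0<\beta\le1/36$ is a parameter, and implicit constants do not depend on it.

### C.1 A Rank-One Perturbation

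Let $\omega_1,\dots,\omega_n$ be independent symmetric variables in $\{0,\pm1\}$ with $\mathbb P(\omega_i\ne0)=\sqrt{D/n}$. Set
$$\Delta_{ij}=\delta\omega_i\omega_j\quad(i\ne j),\qquad4m\delta^2=\beta/D.$$
Then $\Delta\in\mathcal B_3\cap\mathcal M_1$. With probability $1-o(1)$, at least $\sqrt{nD}/2$ of the $\omega_i$ are nonzero, and so
$$m\|\Delta\|_r^2\gtrsim\beta\,n^{2/r}/D^{1-2/r}.\tag{12}$$

Let $R=\langle\omega,\omega'\rangle$. Monomials in the variables $\omega_i\omega_i'$ also have nonnegative expectations. Restoring the diagonal terms thus gives $\mathbb E\Omega^l\le(\beta/(2D))^l\,\mathbb ER^{2l}$. Moreover,
$$\mathbb E\cosh(uR)=\Big(1+\frac Dn(\cosh u-1)\Big)^n\le e^{Du^2}$$
for $|u|\le1$, and for all $u$ if $D=n$. Taking $u^2=l/D$ yields
$$\mathbb ER^{2l}\le(2l)!\,(eD/l)^l\le l!\,(2eD)^l.$$
Hence $\mathbb E\Omega^l/l!\le(e\beta)^l$ for $1\le l\le D$, and for all $l\ge1$ if $D=n$.

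By (11) and the Cauchy–Schwarz inequality, every polynomial $F$ of degree at most $D$ satisfies
$$|\mathbb E_1F-\mathbb E_0F|^2\le\frac{e\beta}{1-e\beta}\operatorname{Var}_0F.$$
Letting $\beta\to0$ slowly and using (12) proves Theorem 3.2(b).

For $D=n$ we obtain $\mathbb E_0\mathsf L^2\le(1-e\beta)^{-1}$. Take $\beta$ small in terms of $\alpha$. Then (10) and (12) give the lower bound $n^{4/r-1}/\varepsilon^2$ for every $r\ge1$. This proves Theorem 2.1(b) for $r<3$, and Theorem 2.2(b) and (c) for $r\le2$.

### C.2 Many Hidden Rectangles

Let $5\le k\le\sqrt n$. Put $\kappa=\lfloor(k-1)/4\rfloor$ and $n_0=\lfloor n/2\rfloor$, so that $k/8\le\kappa\le k/4$. For an integer $a\ge1$ and a number $0<\pi\le1/\kappa$, chosen below, let $M=\lfloor n_0/(\kappa a)\rfloor$.

Among the first $n_0$ vertices, reserve $\kappa a$ disjoint sets of size $M$, and assign $a$ of them to each $g\in[\kappa]$. Independently in each set, choose one uniform vertex and give it a uniform sign. This defines vectors $u_1,\dots,u_\kappa\in\{0,\pm1\}^n$, each with $a$ nonzero entries.

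Each of the next $n_0$ vertices independently receives at most one label from $[\kappa]\times\{\pm1\}$, each label having probability $\pi/2$. Set $v_g(j)=\sigma$ if $j$ has label $(g,\sigma)$, and $v_g(j)=0$ otherwise. Define
$$\Delta=\delta\sum_{g=1}^\kappa(u_gv_g^\top+v_gu_g^\top),\qquad4m\delta^2=\beta/a.$$
This matrix has at most $4\kappa+1\le k$ blocks and rank at most $2\kappa$.

For both choices below, $n\kappa\pi\gtrsim\sqrt n$. So with probability $1-o(1)$, at least $n_0\kappa\pi/2$ vertices are labelled, and
$$m\|\Delta\|_r^2\gtrsim\beta\big(n\kappa\pi\,a^{1-r/2}\big)^{2/r}.\tag{13}$$

The overlaps $O_g=\langle u_g,u'_g\rangle$ are independent. Each is a sum of $a$ independent symmetric variables in $\{0,\pm1\}$ that are nonzero with probability $1/M$. Overlaps with different indices vanish, so $\Omega=(\beta/a)\sum_gO_g\langle v_g,v_g'\rangle$. Average over the labels, and use $\cosh t-1\le t^2$ for $|t|\le1$. By (11),
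$$\mathbb E_0\mathsf L^2\le\mathbb E\Big[1+\pi^2\sum_g\big(\cosh(\beta O_g/a)-1\big)\Big]^{n_0}\le\big(\mathbb Ee^{\lambda O_1^2}\big)^\kappa,\qquad\lambda=\frac{n\pi^2\beta^2}{a^2}.\tag{14}$$

**The case $r\ge3$.** Take $a=1$ and $\pi=\sqrt{w/n}$, where $w=\log(1+n/k^2)$. Then $\kappa\pi\le1$, and $M\ge n/k$ for large $n$. By convexity,
$$\mathbb Ee^{\lambda O_1^2}-1=\frac{e^{\beta^2w}-1}M\le\frac{\beta^2(e^w-1)}M\le\frac{\beta^2}k.$$
Thus $\mathbb E_0\mathsf L^2\le e^{\beta^2}$, while the right side of (13) has order $\beta(k^2nw)^{1/r}$.

We always have $w\ge\log2$, and $w\ge(1-2\gamma)\log n$ when $k\le n^\gamma$. Taking $\beta$ small in (10) proves Theorem 2.2(b) and (c) for $r\ge3$. When $k=5$ the rank is at most two, which also completes the proof of Theorem 2.1(b).

**The case $2<r<3$.** Let $w=\log k$ for part (b), and $w=1$ for part (c). Take
$$\pi=1/\kappa,\qquad a=\lceil n/(k^2w)\rceil.$$
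For large $n$ we have $w\le a\le2n/(k^2w)$, and hence $M\ge\lfloor2kw/3\rfloor$. Since $k\ge5$, both choices of $w$ give $\log M\ge w$ and $M\ge kw/3$. Also $\lambda a\le64\beta^2w$. Therefore
$$\lambda+\frac{4\lambda a}{\log M}\le320\beta^2\le\frac14.\tag{15}$$

Let $\varphi(t)=1+(\cosh t-1)/M$, so that $\mathbb Ee^{tO_1}=\varphi(t)^a$. We claim that $\varphi(t)\le\exp(2t^2/\log M)$. For $|t|\ge\frac12\log M$, this follows from $\varphi(t)\le e^{|t|}$. For smaller $|t|$, it follows from
$$\varphi(t)-1\le\frac{t^2e^{|t|}}{2M}\le\frac{t^2}{2\sqrt M}.$$
Using also $\cosh t-1\le\frac12t^2e^{t^2/2}$, we get
$$\varphi(t)^a-1\le a(\varphi(t)-1)\varphi(t)^a\le\frac{at^2}{2M}\exp\Big(\frac{t^2}2+\frac{2at^2}{\log M}\Big).$$
Let $X$ be standard normal. By (15),
$$\mathbb Ee^{\lambda O_1^2}-1=\mathbb E\varphi(\sqrt{2\lambda}\,X)^a-1\le\frac{a\lambda}M\,\mathbb E\big[X^2e^{X^2/4}\big]\le\frac{3a\lambda}M\le\frac{576\beta^2}k.$$
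So (14) gives $\mathbb E_0\mathsf L^2\le e^{144\beta^2}$. The right side of (13) has order $\beta n^{4/r-1}(k^2w)^{1-2/r}$. Taking $\beta$ small in (10) completes the proof of Theorem 2.2. ∎

## D PROOF OF THEOREM 3.1

Choose $\gamma\in(0,\frac12)$ with $4\gamma/r>2/r-\eta$. Let $\delta$ be the largest integer power of $2$ with $m\delta^2\le1/(400\log n)$. On $\{0,1\}^m$, define
$$\mu_0=\mathrm{Ber}(\tfrac12)^{\otimes m},\qquad\mu_1=\mathrm{Ber}(\tfrac12+\delta)^{\otimes m},\qquad E=\Big\{x:\sum_{s=1}^m(2x_s-1)\le\frac1{4\delta}\Big\}.$$
Under $\mu_1$, the sum in the definition of $E$ has mean $2m\delta\le1/(8\delta)$. Hoeffding's inequality gives
$$\mu_1(E^c)\le\exp\big(-1/(128m\delta^2)\big)\le n^{-3}.$$
On $E$ we have $\mu_1(x)/\mu_0(x)=\prod_s(1+2\delta(2x_s-1))\le e^{1/2}$. Hence $\tilde\mu=\mu_1(\cdot\mid E)$ satisfies $\tilde\mu\le2\mu_0$, and $2\mu_0-\tilde\mu$ is a probability distribution.

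Given a planted clique instance, construct $G_1,\dots,G_m$ independently over vertex pairs. Draw the $m$ indicators of a pair from $\tilde\mu$ if the pair is an edge of the input, and from $2\mu_0-\tilde\mu$ otherwise. Draw $H_1,\dots,H_m$ independently from $\mathrm{ER}(n,\frac12)$. The two distributions on $\{0,1\}^m$ are exchangeable and have explicit rational probabilities. Each can thus be sampled in polynomial time with total variation error at most $n^{-3}$, by first drawing the number of ones.

A pair that is an edge with probability $\frac12$ receives the law $\mu_0$. A pair inside the clique receives $\tilde\mu$, which is within $n^{-3}$ of $\mu_1$. Up to total variation error $O(1/n)$, a null input therefore produces data with $P=Q$. A planted input produces data for which $P-Q$ equals $\delta$ on the clique edges and zero elsewhere.

This difference lies in $\mathcal B_2\cap\mathcal M_1$, and
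$$m\|P-Q\|_r^2\asymp\frac{n^{4\gamma/r}}{\log n}\gg n^{2/r-\eta}\ge m\varepsilon^2.$$
It therefore belongs to $H_1$ for large $n$. A polynomial-time test with risk $\mathcal R_n$ thus yields a polynomial-time planted clique test whose errors sum to at most $\mathcal R_n+O(1/n)$. The conjecture gives $\mathcal R_n\ge1-o(1)$. ∎
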